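# Order-optimal face-local Robin parameters for a hybridizable discontinuous Galerkin discretization: the high-order case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized Schwarz method of Gander and Hajian for hybridizable interior penalty discretizations contains a free number $\gamma$. For the best $\gamma$, its iteration count is proportional to the polynomial degree $k$. We let $\gamma$ be a function on the interface, or a symmetric matrix on each mesh face, and determine the best possible iteration count up to a constant factor. With the other parameters fixed, the best function reduces the growth in $k$ to $\sqrt k$ on triangles and to $\sqrt{k\log k}$ on tetrahedra. The best matrix reduces it to $\log k$ on triangles, but only to $\sqrt k$ on tetrahedra. The parameters are explicit, and the bounds are also sharp in the mesh size, the subdomain diameter $H$ and the time step $\tau$. We assume quasi-uniform meshes, regular decompositions and $H^2\lesssim\tau\lesssim1$. The same $\gamma$ is used on both sides of an interface and in all iterations, and the error is measured in the norm of its Robin data.

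## 1. Introduction

Each backward Euler step for the heat equation requires the solution of

$$(\eta-\Delta)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$

where $\eta=1/\tau$ and $\tau$ is the time step. Gander and Hajian [8, 9] discretize (1.1) by the hybridizable interior penalty (IPH) method of degree $k$ and solve it by an optimized Schwarz method (OSM). They duplicate the hybrid unknown on the interface and split the continuity condition with weights $\gamma$ and $1-\gamma$. For mesh size $h$, subdomain diameter $H$ and $\tau$ of order $1$, $H$ or $H^2$, their optimized contraction factors can all be written as

$$1-\frac{c}{k\beta},\qquad \beta:=\sqrt{\frac{\tau}{hH}}.\tag{1.2}$$

Thus halving $h$ costs a factor $\sqrt2$ in iterations, whereas doubling $k$ costs a factor $2$.

The splitting does not require $\gamma$ to be a number. It can be any matrix acting on the unknowns of a single mesh face. The discrete solution, the block sparsity of the subdomain problems and the size of the messages stay the same. We ask what the best such $\gamma$ achieves, and how much of this is achieved by a scalar function $\gamma(x)$. Theorem 3.2 answers both questions up to constants in two and three dimensions. It concerns symmetric $\gamma>\frac12$, quasi-uniform meshes, regular decompositions and $H^2\lesssim\tau\lesssim1$.

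The Robin iteration goes back to Lions [14], and constant parameters were optimized in [7, 17]. Variable parameters have been used at cross points [10] and for variable coefficients [12], and operator-valued ones in [5]. Rates independent of the discretization are known when the exchange between subdomains is nonlocal [4]. Degree-robust preconditioners for discontinuous Galerkin methods can be built from overlapping vertex patches and a coarse space [13]. For the face-local iteration studied here, we know of no improvement on the factor $k$ in (1.2), and of no lower bound covering variable parameters.

Our upper bounds use ideas from substructuring for the $p$-version. Polynomial extensions and the $\log^2k$ edge estimate come from [1, 16]. The gain from a variable weight is analogous to the $O(k)$ conditioning of condensed matrices in Gauss–Lobatto bases [15]. Schöberl and Lehrenfeld [18] proved polylogarithmic bounds for preconditioners of hybrid methods on tetrahedra. They use a lifting-based stabilization, which they contrast with the penalty $k^2/h$ used here.

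Section 2 describes IPH and its Schur complements. Section 3 contains the algorithm, Theorem 3.2, and Corollary 3.3 on cross points. The polynomial inequalities are proved in Appendix A.

## 2. The IPH method

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. Let $\mathcal T_h$ be a conforming, shape-regular, quasi-uniform simplicial mesh. A *face* is a subsimplex of dimension $d-1$, and a *ridge* is one of dimension $d-2$. We write $\mathbb P^k$ for the polynomials of degree at most $k\ge1$, $T_j$ for the Chebyshev polynomials, and

$$L:=1+\log k .$$

The constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, the mesh regularity, the penalty constant $\alpha$ and the constants in (A1)–(A3) below. The $L^2$ norm on a set $\omega$ is $\|\cdot\|_\omega$.

Fix a reference simplex $\hat K$ with a face $F$, where $F=(-1,1)$ if $d=2$. For each mesh face $e$ we fix an affine bijection $F\to e$ and write $\varphi_e$ for the pullback of $\varphi|_e$. On $F$ we use the $H^s$ norms $\|\cdot\|_s$, the Slobodeckij seminorm $|\cdot|_{1/2}$, the mean value $\bar q$, and the distance $\delta$ to $\partial F$.

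For $q\in\mathbb P^k(F)$, Markov's inequality and Hardy's inequality [11, §1.4.4] give

$$\|q\|_s\lesssim k^{2s}\|q\|_0\ \ (0\le s\le1),\qquad \|\nabla q\|_\infty\lesssim k^2\|q\|_\infty,\qquad \int_F\delta^{-1/2}q^2\lesssim\|q\|_{1/4}^2.\tag{2.1}$$

If $d=2$ and $q=\sum_jc_jT_j$, then

$$\int_F\delta^{-1/2}q^2\simeq\sum_jc_j^2,\qquad |q|_{1/2}^2\simeq\sum_jjc_j^2.\tag{2.2}$$

The first relation is orthogonality. The second follows from the trace and extension theorems, since by the Joukowski map $\pi\sum jc_j^2$ is the least Dirichlet integral of an extension of $q$ to the plane.

### 2.2. Domain decomposition setting

We divide $\Omega$ into nonoverlapping subdomains $\Omega_i$ of diameter at most $H\ge h$. Each is the union of a set $\mathcal T_i$ of elements. Let $\Gamma_{ij}$ be the union of the faces shared by $\Omega_i$ and $\Omega_j$, and put $\Gamma_i=\bigcup_j\Gamma_{ij}$ and $\Gamma=\bigcup_i\Gamma_i$. Cross points and floating subdomains are allowed. We assume the following.

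- **(A1)** $H^2\lesssim\tau\lesssim1$.
- **(A2)** Every piecewise $H^1$ function $v$ on $\mathcal T_i$ satisfies
$$\|v\|_{\Gamma_i}^2\lesssim H^{-1}\|v\|_{\Omega_i}^2+H\Big(\sum_{K\in\mathcal T_i}\|\nabla v\|_K^2+h^{-1}\sum_{e}\|[\![v]\!]\|_e^2\Big),$$
where $e$ runs over the interior faces of $\mathcal T_i$ and $[\![v]\!]$ is the jump.
- **(A3)** For a fixed $c_*>0$, at least $c_*H^{-1}h^{1-d}$ faces of $\Gamma$ have distance at least $c_*$ from $\partial\Omega$.

Assumption (A1) includes the three regimes behind (1.2). It implies $\beta\gtrsim1$ and $\eta h^2\lesssim1$. Assumption (A2) is the trace inequality of [6, Lemma 3.1] for regularly shaped subdomains, which is also used in [9]. Assumption (A3) is needed only for lower bounds. Both (A2) and (A3) hold, for example, for a square or cube divided into equal smaller ones.

### 2.3. Hybridizable formulation

Let $\mu=\alpha k^2/h$. For $u,v\in\mathbb P^k(K)$ and facewise polynomials $\hat u,\hat v$ of degree $k$, define

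$$a_K\big((u,\hat u),(v,\hat v)\big)=\int_K(\eta uv+\nabla u\cdot\nabla v)+\int_{\partial K}\big(\mu(u-\hat u)(v-\hat v)-\partial_nu\,(v-\hat v)-\partial_nv\,(u-\hat u)\big).$$

We fix $\alpha$ so large that the discrete trace inequality gives

$$a_K\big((u,\hat u),(u,\hat u)\big)\simeq\eta\|u\|_K^2+\|\nabla u\|_K^2+\mu\|u-\hat u\|_{\partial K}^2.\tag{2.3}$$

IPH is the Galerkin method for $\sum_Ka_K$, with $\hat u$ single-valued on each face and zero on $\partial\Omega$. Eliminating $\hat u$ off $\Gamma$ gives the formulation in [9]. The equation for $\lambda=\hat u|_\Gamma$ is the continuity condition

$$\lambda=\frac1{2\mu}(\mu u_i-\partial_{n_i}u_i)+\frac1{2\mu}(\mu u_j-\partial_{n_j}u_j)\quad\text{on }\Gamma_{ij}.\tag{2.4}$$

### 2.4. Local Schur complements

Let $\Lambda_i$ be the space of facewise polynomials of degree $k$ on $\Gamma_i$. An *extension* of $\varphi\in\Lambda_i$ is a discrete pair $(u,\hat u)$ on $\mathcal T_i$ with $\hat u=\varphi$ on $\Gamma_i$ and $\hat u=0$ on $\partial\Omega$. Let $s_i(\varphi)$ be the minimum of $\sum_{K\in\mathcal T_i}a_K((u,\hat u),(u,\hat u))$ over all extensions. The self-adjoint operator of this quadratic form is

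$$S_i\varphi=\mu\varphi-(\mu u-\partial_{n_i}u),\tag{2.5}$$

where $u$ is the minimizer. On the reference face we define the quadratic form

$$Z(q):=\min_{u\in\mathbb P^k(\hat K)}\ \|u\|_{H^1(\hat K)}^2+k^2\|u-q\|_F^2+k^2\|u\|_{\partial\hat K\setminus F}^2 .$$

Taking $u=0$ shows that $Z(q)\le k^2\|q\|_0^2$.

**Proposition 2.1.** *For all $\varphi\in\Lambda_i$,*

$$\sum_{e\subset\Gamma_i}\big(\beta^{-2}\|\varphi_e\|_0^2+|\varphi_e|_{1/2}^2\big)\lesssim h^{2-d}s_i(\varphi)\lesssim\sum_{e\subset\Gamma_i}Z(\varphi_e).$$

*Proof.* Let $(u,\hat u)$ be the minimizing extension. By (A2), (2.3) and (A1),

$$\|\varphi\|_{\Gamma_i}^2\lesssim(\tau/H+H+\mu^{-1})\,s_i(\varphi)\lesssim h\beta^2s_i(\varphi).$$

Moreover, (2.1) gives $|\varphi_e|_{1/2}\lesssim|u_e|_{1/2}+k\|\varphi_e-u_e\|_0$. The trace theorem on $\hat K$, scaling and (2.3) now give the lower bound.

For the upper bound, map the minimizer in $Z(\varphi_e)$ to the element of $\mathcal T_i$ adjacent to $e$ and extend it by zero. Sum these functions over $e$, and take $\hat u=0$ off $\Gamma_i$. Each element receives at most $d+1$ contributions, so the bound follows from (2.3) and $\eta h^2\lesssim1$. ∎

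## 3. Optimized Schwarz method for IPH

### 3.1. Definition of OSM

For each face $e\subset\Gamma$, let $\gamma$ act on $\mathbb P^k(e)$ as an $L^2(e)$-self-adjoint operator with eigenvalues greater than $\frac12$.

**Algorithm 3.1.** Given $\lambda_i^{(n)}\in\Lambda_i$, let $u_i^{(n)}$ denote the IPH solution of (1.1) in $\Omega_i$ with data $\lambda_i^{(n)}$ on $\Gamma_i$. Starting from arbitrary $\lambda_i^{(0)}$, determine $\lambda_i^{(n)}$ for $n=1,2,\dots$ by

$$\gamma\lambda_i^{(n)}-\frac1{2\mu}(\mu u_i-\partial_{n_i}u_i)^{(n)}=-(1-\gamma)\lambda_j^{(n-1)}+\frac1{2\mu}(\mu u_j-\partial_{n_j}u_j)^{(n-1)}\quad\text{on }\Gamma_{ij}.$$

For a number $\gamma$ this is the method of [9]. By (2.4), the IPH solution is a fixed point for every $\gamma$. We set

$$P:=\mu(2\gamma-1),\qquad p_e(\psi):=\int_e(P\psi)\,\psi .$$

Choosing $\gamma$ is the same as choosing a positive definite form $p_e$ on each face. We compare three nested classes.

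- *Constants:* $\gamma$ is one number.
- *Functions:* $p_e(\psi)=\mu\int_e(2\gamma(x)-1)\psi^2$ with an integrable function $\gamma(x)>\frac12$.
- *Matrices:* the forms $p_e$ are arbitrary.

Equip $X=\prod_i\Lambda_i$ with the $L^2$ norm $\|\cdot\|$. Let $S=\operatorname{diag}(S_i)$, and let $\Pi$ exchange the two values on each face. Then $\Pi$ is a self-adjoint involution that commutes with $P$. By (2.5), the error satisfies

$$(P+S)\lambda^{(n)}=\Pi(P-S)\lambda^{(n-1)}.\tag{3.1}$$

Since $P+S$ is positive definite, the algorithm is well posed. Write (3.1) as $\lambda^{(n)}=G\lambda^{(n-1)}$. We measure the error by its Robin data,

$$\|\lambda\|_\gamma:=\|P^{-1/2}(P+S)\lambda\| .$$

For constant $\gamma$ this is a multiple of the norm $\|\mathcal R(\lambda)\|$ of [9]. The contraction factor and the iteration count are

$$\rho(\gamma):=\|G\|_\gamma,\qquad \nu(\gamma):=\min\{n:\|G^n\|_\gamma\le\tfrac12\}.$$

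### 3.2. Analysis of OSM

**Theorem 3.2 (Optimal iteration counts).** *Assume (A1)–(A3). In each of the three classes,*

$$\inf_\gamma\nu(\gamma)\simeq\inf_\gamma\frac1{1-\rho(\gamma)}\simeq N,$$

*where $\beta=\sqrt{\tau/(hH)}$, $L=1+\log k$, and $N$ is given by the table.*

| class | $d=2$ | $d=3$ |
|---|---|---|
| constants | $k\beta$ | $k\beta$ |
| functions | $\sqrt k\,\beta$ | $\sqrt k\,(\beta+\sqrt L)$ |
| matrices | $\sqrt L\,\beta+L$ | $\sqrt L\,\beta+\sqrt k$ |

*The orders in the last two rows are attained by the parameters (3.4) and (3.5) below.*

The first row is included for comparison. Its upper bound for $d=2$ is (1.2).

In two dimensions the parameters are particularly simple. Let $x\in(-1,1)$ be the affine coordinate on an interface edge. An order-optimal function is

$$\gamma(x)=\frac12\Big(1+\frac{1}{\beta k^{3/2}\sqrt{1-x^2}}\Big),$$

and an order-optimal matrix is diagonal in the Chebyshev basis:

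$$p_e\Big(\sum_jc_jT_j\Big)=\frac{\sqrt L}{\beta}c_0^2+L\sum_{j\ge1}jc_j^2 .$$

Cross points need no special treatment in the definition of Algorithm 3.1. They do limit its speed, even if $\gamma$ couples all the unknowns of an interface.

**Corollary 3.3 (Cross points).** *Assume (A1) and (A2). On each $\Gamma_{ij}$, let $\gamma>\frac12$ be an arbitrary self-adjoint operator, the same for both sides. Suppose that some ridge disjoint from $\partial\Omega$ belongs to exactly one face of some $\Gamma_{ij}$. Then $\nu(\gamma)\gtrsim L$ if $d=2$, and $\nu(\gamma)\gtrsim\sqrt k$ if $d=3$.*

The proofs start from a comparison of $P$ with $S$. Put $s(\lambda)=\sum_is_i(\lambda_i)$. For $e\subset\Gamma_{ij}$ and $\psi\in\mathbb P^k(e)$, define the least energy of a jump,

$$J_e(\psi):=\min\{s(\lambda):\ \lambda_i-\lambda_j=\psi\text{ on }e,\ \lambda\text{ is single-valued on all other faces}\}.$$

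Part (a) of the next lemma is the usual Cayley transform estimate for Robin iterations.

**Lemma 3.4.** *Let $\nu=\nu(\gamma)$.*

*(a) If $\Theta^{-1}P\le S\le\Theta P$, then $\rho(\gamma)\le(\Theta-1)/(\Theta+1)$.*

*(b) For every continuous piecewise $\mathbb P^k$ function $v$ vanishing on $\partial\Omega$, every face $e\subset\Gamma$ and every $\psi\in\mathbb P^k(e)$,*

$$\sum_{e'\subset\Gamma}p_{e'}(v)\le2\nu\big(\|\nabla v\|_\Omega^2+\eta\|v\|_\Omega^2\big),\qquad J_e(\psi)\le2\nu\,p_e(\psi).\tag{3.2}$$

*Proof.* Put $B=P^{-1/2}SP^{-1/2}$, $x=P^{1/2}\lambda$ and $g=(1+B)x$. Then $\|\lambda\|_\gamma=\|g\|$, and (3.1) becomes

$$g^{(n)}=Ug^{(n-1)},\qquad U=\Pi(1-B)(1+B)^{-1}.$$

Since $B$ is positive definite and $\Pi$ is an isometry, we obtain $\|U\|<1$ and (a).

For (b), write $x_\pm=\frac12(1\pm\Pi)x$. We have $\|(1-U)^{-1}\|\le\sum_{n\ge0}\|U^n\|\le2\nu$ and $(1-U)g=2x_-+2(Bx)_+$. Hence, for all $x$,

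$$\|x\|^2+\|Bx\|^2\le\|g\|^2\le16\nu^2\big(\|x_-\|^2+\|(Bx)_+\|^2\big).\tag{3.3}$$

Apply (3.3) to the eigenvectors of $x\mapsto(Bx)_+$ on the subspace $x_-=0$. All eigenvalues are then at least $1/(4\nu)$, so $\|x\|^2\le4\nu(Bx,x)$ on this subspace. For $\lambda=v|_\Gamma$ we have $\|x\|^2=2\sum_{e'}p_{e'}(v)$. Using $v$ and its traces as an extension gives $(Bx,x)=s(\lambda)\le\|\nabla v\|_\Omega^2+\eta\|v\|_\Omega^2$. This proves the first inequality.

The minimizer $\lambda$ in $J_e(\psi)$ satisfies $(S\lambda)_+=0$, and so $(Bx)_+=0$. By (3.3),

$$J_e(\psi)=(Bx,x_-)\le4\nu\|x_-\|^2=2\nu\,p_e(\psi).\qquad∎$$

For the upper bounds we need better estimates of $Z$. Define

$$W(q):=\int_F\delta^{-1/2}q^2+(d-2)\int_{\partial F}q^2,\qquad D:=\begin{cases}L^2,&d=2,\\ k,&d=3.\end{cases}$$

**Lemma 3.5.** *For all $q\in\mathbb P^k(F)$:*

1. $Z(q)\lesssim k\,W(q)$;
2. $W(q)\lesssim\bar q^{\,2}+L^{d-2}|q|_{1/2}^2$;
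3. $Z(q)\lesssim L\,\bar q^{\,2}+D\,|q|_{1/2}^2$.

The proof is in Appendix A. Part 1 is an inequality of Bernstein type. Compared with $Z(q)\le k^2\|q\|_0^2$, it saves a factor $k$ by using a weight of bounded total mass.

*Proof of Theorem 3.2, upper bounds.* Since $\nu\le2/(1-\rho)$, it suffices to verify the hypothesis of Lemma 3.4(a) with $\Theta\lesssim N$.

*Constants.* Take $P=k/(\beta h)$. Proposition 2.1 and $Z(q)\le k^2\|q\|_0^2$ give $\Theta\lesssim k\beta$.

*Functions.* Let $\beta_2=\beta$ and $\beta_3=\beta+\sqrt L$. Proposition 2.1 and parts 1 and 2 of Lemma 3.5 give

$$\beta_d^{-2}\sum_{e\subset\Gamma_i}W(\varphi_e)\lesssim h^{2-d}s_i(\varphi)\lesssim k\sum_{e\subset\Gamma_i}W(\varphi_e).$$

Therefore $\Theta\lesssim\sqrt k\,\beta_d$ for

$$p_e(\varphi)=h^{d-2}\,\frac{\sqrt k}{\beta_d}\,W(\varphi_e).\tag{3.4}$$

For $d=3$ this form contains a line integral. To obtain a function $\gamma(x)$, replace $\int_{\partial F}$ by $\varepsilon^{-1}\int_{\{\delta<\varepsilon\}}$. Since $\mathbb P^k(F)$ is finite-dimensional, this changes $W$ by at most a factor $2$ when $\varepsilon=\varepsilon(k)$ is small enough.

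*Matrices.* Proposition 2.1 and part 3 of Lemma 3.5 give $\Theta\lesssim\sqrt L\,\beta+\sqrt D$ for

$$p_e(\varphi)=h^{d-2}\Big(\frac{\sqrt L}{\beta}\,\bar\varphi_e^{\,2}+\sqrt D\,|\varphi_e|_{1/2}^2\Big).\qquad∎\tag{3.5}$$

The two formulas displayed after Theorem 3.2 define forms uniformly equivalent to (3.4) and (3.5). This follows from (2.2) and from $|c_0-\bar q|^2\lesssim W(q-\bar q)\lesssim|q|_{1/2}^2$.

### 3.3. Lower bounds

Let $e\subset\Gamma$ be a face, and let $r$ be a ridge of $e$ disjoint from $\partial\Omega$. If $d=2$, write $e=[z_1,z_2]$ with $r=z_1$. If $d=3$, write $r=[z_1,z_2]$. Let $b_1,b_2$ be the piecewise linear hat functions of $z_1,z_2$, and set

$$t:=1-b_1\quad(d=2),\qquad t:=1-b_1-b_2\quad(d=3).$$

On $e$, the distance to the affine hull of $r$ is comparable to $ht$. On an element $K\supset r$ we have $\int_K\phi(t)\lesssim h^d\int_0^1\phi(t)\,t\,dt$ for $\phi\ge0$.

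We parametrize $[z_1,z_2]$ by $b_1-b_2\in[-1,1]$. We write $c_k(\psi)$ for the coefficient of $T_k$ in the restriction of $\psi$ to this segment.

**Lemma 3.6.** *Let $\psi\in\mathbb P^k(e)$.*

*(a) If $0<t_0\le1$ and $|\psi|\ge\frac14$ on $e\cap\{t\le t_0\}$, then $J_e(\psi)\gtrsim h^{d-2}\log(1+k^2t_0)$.*

*(b) $J_e(\psi)\gtrsim h^{d-2}k\,c_k(\psi)^2$.*

*Proof.* Let $\lambda$ attain $J_e(\psi)$, and let $(u,\hat u)$ collect its minimizing extensions. The two values of $\hat u$ differ by $\pm\psi$ on $e$ and agree on all other faces containing $r$.

(a) Let $x\in e$ have distance $y\le cht_0$ from $r$. If $d=3$, we also require that $x$ project orthogonally onto the middle third of $r$. Let $C_x$ be the circle obtained by rotating $x$ about $r$. By shape regularity, for small $c$ we have $t(x)\le t_0$, and $C_x$ lies in the elements containing $r$ and crosses each face containing $r$ once. Going around $C_x$ gives

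$$|\psi(x)|\le\int_{C_x}|\nabla u|+\sum|u-\hat u|,$$

where the sum runs over both sides of the boundedly many crossing points. By the Cauchy–Schwarz inequality,

$$\frac{\psi(x)^2}{y+\mu^{-1}}\lesssim\int_{C_x}|\nabla u|^2+\mu\sum|u-\hat u|^2 .$$

We integrate over $x$ in polar or cylindrical coordinates and use (2.3). This gives

$$J_e(\psi)\gtrsim h^{d-2}\int_0^{cht_0}\frac{dy}{y+\mu^{-1}}\gtrsim h^{d-2}\log(1+k^2t_0).$$

(b) For $d=2$, (2.2) and Proposition 2.1 give $k\,c_k(\psi)^2\lesssim|\psi_e|_{1/2}^2\lesssim s(\lambda)$.

For $d=3$, let $e'\supset r$ be a face and let $q\in\mathbb P^k(e')$. The $k$-th derivative of $q$ in the direction of $r$ is constant. Hence the restriction of $q$ to the chord of $e'$ at level $t$, rescaled to $[-1,1]$, has top Chebyshev coefficient $(1-t)^kc_k(q)$.

The top Chebyshev coefficient of a polynomial is at most a constant times its $L^2(-1,1)$ norm. Indeed, $T_k$ has leading coefficient $2^{k-1}$, while the monic Legendre polynomial, which has the least norm among monic polynomials, has norm $\simeq2^{-k}$. Integrating over the chords, we obtain

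$$\|q\|_{e'}^2\gtrsim h^2c_k(q)^2\int_0^1(1-t)^{2k+1}dt\simeq\frac{h^2}{k}\,c_k(q)^2 .$$

Going around $r$ gives the telescoping identity $\psi|_r=\sum\pm(u|_K-\hat u|_{e'})|_r$, where the sum runs over the pairs with $r\subset e'\subset\partial K$. Therefore, by (2.3),

$$c_k(\psi)^2\lesssim kh^{-2}\mu^{-1}J_e(\psi)\simeq\frac{J_e(\psi)}{kh}.\qquad∎$$

*Proof of Theorem 3.2, lower bounds.* It suffices to prove $\nu=\nu(\gamma)\gtrsim N$ for every $\gamma$ in the class.

**Terms containing $\beta$.** Let $v$ be the piecewise linear interpolant of $\min\{1,\operatorname{dist}(x,\partial\Omega)/c_*\}$. It equals $1$ on the faces in (A3), and its energy is $\lesssim1+\eta\lesssim1/\tau$. By the first inequality in (3.2), one of these faces satisfies

$$p_e(1)\lesssim\frac{\nu Hh^{d-1}}{\tau}=\nu h^{d-2}\beta^{-2}.$$

Fix this face and one of its ridges. The second inequality in (3.2) gives

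$$\nu^2\gtrsim\beta^2\,\frac{J_e(\psi)}{h^{d-2}}\,\frac{p_e(1)}{p_e(\psi)}\qquad\text{for all }0\ne\psi\in\mathbb P^k(e).\tag{3.6}$$

- *Matrices.* Take $\psi=1$. Lemma 3.6(a) with $t_0=1$ gives $\nu^2\gtrsim L\beta^2$.
- *Functions.* Take $\psi=T_k(b_1-b_2)$. Since $|\psi|\le1$, we have $p_e(\psi)\le p_e(1)$. Lemma 3.6(b) gives $\nu^2\gtrsim k\beta^2$.
- *Constants.* Take $\psi=\ell_k(t)$, with $\ell_k$ from (A.1). Then $p_e(\psi)\lesssim k^{-2}p_e(1)$, and Markov's inequality gives $\psi\ge\frac12$ for $t\le1/(4k^2)$. Lemma 3.6(a) gives $\nu^2\gtrsim k^2\beta^2$.

**Terms without $\beta$.** Since $\nu\ge1$, we may assume $k\ge4$. Let $v$ be continuous, piecewise $\mathbb P^k$ and supported in the elements containing $r$. Friedrichs' inequality gives $\eta\|v\|_\Omega^2\lesssim\|\nabla v\|_\Omega^2$. Thus (3.2) yields

$$J_e(\psi)\lesssim\nu^2\|\nabla v\|_\Omega^2\qquad\text{whenever }p_e(\psi)\le p_e(v).\tag{3.7}$$

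We use the polynomials

$$g_n(t):=\frac1{A_n}\sum_{j=1}^n\frac{(1-t)^j}{j},\qquad A_n:=\sum_{j=1}^n\frac1j .$$

On $(0,1]$ they satisfy $(1-t)^n\le g_n\le A_n^{-1}\log(1/t)$ and $|g_n'|\le A_n^{-1}\min\{n,1/t\}$. Hence $\int_0^1\big(g_n^2+(g_n')^2\big)\,t\,dt\lesssim1/A_n$.

*Matrices, $d=2$.* Take $v=g_k(t)$ and $\psi=v|_e$. Then $\|\nabla v\|_\Omega^2\lesssim1/L$, and $\psi\ge\frac14$ for $t\le1/k$. Lemma 3.6(a) gives $J_e(\psi)\gtrsim L$, so $\nu\gtrsim L$ by (3.7).

*Matrices, $d=3$.* Let $q(\xi)=(1-\xi^2)T_{k-2}(\xi)$. On $[-1,1]$ we have $|q|\le1$ and $|q'|\le k$. Put

$$v_1:=(b_1+b_2)^k\,q\Big(\frac{b_1-b_2}{b_1+b_2}\Big).$$

This is a homogeneous polynomial of degree $k$ in $b_1,b_2$ that is divisible by $b_1b_2$, so it is admissible in (3.7). From $|\nabla v_1|\lesssim kh^{-1}(1-t)^{k-1}$ we get

$$\|\nabla v_1\|_\Omega^2\lesssim hk^2\int_0^1(1-t)^{2k-2}\,t\,dt\lesssim h .$$

For $\psi=v_1|_e$ we have $c_k(\psi)=-\frac14$, so $J_e(\psi)\gtrsim kh$ by Lemma 3.6(b). Hence $\nu\gtrsim\sqrt k$.

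*Functions, $d=3$.* Keep $\psi=v_1|_e$, and take $v=4b_1b_2\,g_{k-2}(t)$. Since

$$|v_1|\le4b_1b_2(1-t)^{k-2}\le v,$$

every function $\gamma(x)$ gives $p_e(\psi)\le p_e(v)$. Moreover $\|\nabla v\|_\Omega^2\lesssim h/L$. Now (3.7) gives $\nu\gtrsim\sqrt{kL}$. This completes the proof of Theorem 3.2. ∎

*Proof of Corollary 3.3.* The operator $P$ still commutes with $\Pi$. The proof of Lemma 3.4(b) therefore applies, with $\sum_{e'}p_{e'}(v)$ replaced by $\sum_{i<j}\int_{\Gamma_{ij}}(Pv)v$ and with $\psi$ extended by zero.

Let $r\subset e\subset\Gamma_{ij}$ be the ridge and face in the hypothesis. The test functions $g_k(t)$ for $d=2$ and $v_1$ for $d=3$ vanish on every face not containing $r$. Their restriction to $\Gamma_{ij}$ is thus $\psi$ extended by zero. So (3.7) holds for them, and the two arguments for matrices apply unchanged. ∎

**Remark 3.7.** For $d=3$ the line integral in $W$ cannot be dropped. If each $p_e$ is a multiple of $\int_F\delta^{-1/2}\varphi_e^2$, the pointwise bound on $v_1$ gives $p_e(v_1)\lesssim k^{-1/2}p_e(1)$. Then (3.6) gives $\nu\gtrsim k^{3/4}\beta$.

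**Remark 3.8.** For two subdomains whose meshes are mirror images across the interface, $S$ commutes with $\Pi$. Then $U$ is self-adjoint and $\rho(\gamma)$ is the spectral radius of $G$. In this case Theorem 3.2 also gives the best asymptotic rate in any norm. In the same case, the interface-wide choice $P=S_1$ gives $G=0$, so the ridge hypothesis in Corollary 3.3 cannot be omitted.

## 4. Conclusion

Under (A1)–(A3), we have determined up to constants how fast the OSM for IPH can be made by a face-local choice of $\gamma$. The linear growth in $k$ is a consequence of keeping $\gamma$ constant. On triangles, a Chebyshev weight reduces it to $\sqrt k$, and a form diagonal in the Chebyshev basis reduces it to $\log k$. On tetrahedra, the top-degree modes along mesh edges prevent any face-local choice from doing better than $\sqrt k$.

The lower bounds do not cover parameters that differ between the two sides of an interface or between iterations, Krylov acceleration, or coarse corrections. We have not run numerical experiments, so the degree at which the new parameters begin to pay off in practice remains to be determined.

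## Appendix A. Proof of the polynomial estimates

We prove Lemma 3.5. In this appendix, $z_1,\dots,z_d$ are the vertices of $F$ and $b_1,\dots,b_d$ are its barycentric coordinates.

Let $Q_j$ be the Legendre polynomials on $[0,1]$, normalized by $Q_j(0)=1$. For $n\ge1$ put

$$R_n=\sum_{j<n}(2j+1)Q_j,\qquad \ell_n(t)=n^{-2}(1-t)R_n(t)\in\mathbb P^n .$$

The bound $|Q_j|\le1$, orthogonality, and the Christoffel–Darboux identity $tR_n=\frac n2(Q_{n-1}-Q_n)$ give

$$\ell_n(0)=1,\quad\ell_n(1)=0,\quad|\ell_n|\le1,\quad\int_0^1\ell_n^2\le n^{-2},\quad\int_0^1t\,\ell_n^2\le n^{-3}.\tag{A.1}$$

We use two published results, both with constants independent of the degree.

- *Extension* ([1, Theorem 7.4] for $d=2$, [16] for $d=3$). A continuous, facewise $\mathbb P^k$ function $w$ on $\partial\hat K$ has an extension $u\in\mathbb P^k(\hat K)$ with $\|u\|_{H^1(\hat K)}\lesssim\|w\|_{H^{1/2}(\partial\hat K)}$.
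- *Approximation* ([2, Lemma 4.1], as stated in [3, Lemma 2.2]). If $F$ is a triangle, $q\in H^{1/2}(F)$ and $n\ge1$, there is $g\in\mathbb P^n(F)$ with $\|g\|_{1/2}+n^{1/2}\|q-g\|_0\lesssim\|q\|_{1/2}$.

Below, $q_0$ always denotes an element of $\mathbb P^k(F)$ vanishing on $\partial F$. Put

$$\|q_0\|_{00}^2=|q_0|_{1/2}^2+\int_F\frac{q_0^2}{\delta}.$$

This norm is equivalent to the $H^{1/2}$ norm of the zero extension of $q_0$, either to $\mathbb R^{d-1}$ or to $\partial\hat K$. The extension theorem gives $Z(q_0)\lesssim\|q_0\|_{00}^2$. Since $Z(q-q_0)\le k^2\|q-q_0\|_0^2$, we obtain for every $q$ and $q_0$

$$Z(q)\lesssim\|q_0\|_{00}^2+k^2\|q-q_0\|_0^2.\tag{A.2}$$

Applying (2.1) to $q-q_0$, we also have

$$Z(q)\lesssim|q|_{1/2}^2+\int_F\frac{q_0^2}{\delta}+k^2\|q-q_0\|_0^2.\tag{A.3}$$

**Step 1: $\|q_0\|_{00}^2\lesssim k\int_F\delta^{-1/2}q_0^2$.**

Let $d=2$. The seminorm is bounded by (2.2). The cosine polynomial $w(\theta)=q_0(\cos\theta)$ has degree at most $k$ and vanishes at $0$ and $\pi$. With norms in $L^2(0,\pi)$, Hardy's inequality gives

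$$\int_F\frac{q_0^2}{\delta}\lesssim\|w\|\,\Big\|\frac{w}{\sin\theta}\Big\|\lesssim\|w\|\,\|w'\|\le k\|w\|^2\le k\int_F\delta^{-1/2}q_0^2 .$$

Let $d=3$, and extend $q_0$ by zero. Choose smooth compactly supported functions $\chi_1,\chi_2,\chi_3$ that sum to $1$ on $F$, with $\chi_i=0$ where $b_i\le\frac14$. Consider the two families of lines parallel to the sides through $z_i$. By Plancherel's theorem, $\|\chi_iq_0\|_{H^{1/2}(\mathbb R^2)}^2$ is at most a constant times the integral, over these lines, of the squared $H^{1/2}(\mathbb R)$ norms of the restrictions.

A line of either family that meets the support of $\chi_iq_0$ cuts $F$ in a chord of length $\simeq1$. On this chord, $q_0$ is a polynomial vanishing at both ends, and the distance to the ends is at least $\delta$. Multiplication by $\chi_i$ is uniformly bounded on $H^{1/2}(\mathbb R)$. Applying the case $d=2$ on each chord and integrating proves the claim.

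**Step 2: for each $q$ there is $q_0$ with $k\|q-q_0\|_0^2\lesssim W(q)$.**

The polynomial $q_V=\sum_iq(z_i)\,\ell_k(1-b_i)$ agrees with $q$ at the vertices. If $d=2$, take $q_0=q-q_V$. By (A.1) and (2.2),

$$k\|q_V\|_0^2\lesssim k^{-1}\Big(\sum_j|c_j|\Big)^2\lesssim\sum_jc_j^2\lesssim W(q).$$

If $d=3$, the Legendre expansion on a side gives $|q(z_i)|\lesssim k\|q\|_{\partial F}$. Then (A.1) yields

$$k\|q_V\|_0^2+\|q_V\|_{\partial F}^2\lesssim\|q\|_{\partial F}^2 .$$

On the side $b_3=0$, write $q-q_V=w(b_1-b_2)$, so that $w(\pm1)=0$. The polynomial

$$(b_1+b_2)^k\,w\Big(\frac{b_1-b_2}{b_1+b_2}\Big)\in\mathbb P^k(F)$$

extends this trace and vanishes on the other two sides. Its squared $L^2(F)$ norm is $\simeq k^{-1}\int_{-1}^1w^2$. Subtracting $q_V$ and the three side extensions from $q$ gives $q_0$ with $k\|q-q_0\|_0^2\lesssim\|q\|_{\partial F}^2\le W(q)$.

**Step 3: proof of parts 1 and 2.**

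By (2.1), $\int_F\delta^{-1/2}(q-q_0)^2\lesssim k\|q-q_0\|_0^2$. Together with (A.2) and Steps 1 and 2, this gives

$$Z(q)\lesssim k\int_F\delta^{-1/2}q^2+k^2\|q-q_0\|_0^2\lesssim kW(q),$$

which is part 1.

Since $\|q-\bar q\|_{1/2}\lesssim|q|_{1/2}$ and $W(1)\lesssim1$, part 2 follows once we show $W(q)\lesssim L^{d-2}\|q\|_{1/2}^2$. The weighted integral is bounded by (2.1). For the line integral when $d=3$, extend $q$ to $\mathbb R^2$ by an operator bounded on both $H^{1/2}$ and $H^1$. With $\langle\xi\rangle=(1+\xi^2)^{1/2}$ we have

$$\int_{\mathbb R}\frac{d\xi}{\langle\xi\rangle+k^{-4}\langle\xi\rangle^2}\lesssim L .$$

The Cauchy–Schwarz inequality in the Fourier variable normal to a side, followed by (2.1), therefore gives

$$\|q\|_{\partial F}^2\lesssim L\big(\|q\|_{1/2}^2+k^{-4}\|q\|_1^2\big)\lesssim L\|q\|_{1/2}^2 .$$

**Step 4: proof of part 3.**

It suffices to show $Z(1)\lesssim L$ and $Z(q)\lesssim D\|q\|_{1/2}^2$, and then to apply the second bound to $q-\bar q$. For $k<6$, both bounds follow from $Z(q)\le k^2\|q\|_0^2$. Let $k\ge6$ and put

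$$\zeta:=\prod_{i=1}^d\big(1-\ell_{\lfloor k/6\rfloor}(b_i)\big).$$

This polynomial has degree at most $k/2$ and vanishes on $\partial F$. By (A.1) and (2.1),

$$\|1-\zeta\|_0\lesssim k^{-1},\qquad|\zeta|\lesssim\min\{1,k^2\delta\}.$$

Hence $\int_F\zeta^2/\delta\lesssim L$, and (A.3) with $q=1$ and $q_0=\zeta$ gives $Z(1)\lesssim L$.

For $d=2$ we argue as in [1]. By (2.1) and (2.2), $\|q\|_\infty\le\sum_j|c_j|\lesssim\sqrt L\,\|q\|_{1/2}$. The polynomial $q_0=q-q_V$ satisfies

$$k\|q-q_0\|_0\lesssim\|q\|_\infty,\qquad|q_0|\lesssim\|q\|_\infty\min\{1,k^2\delta\}.$$

So (A.3) gives $Z(q)\lesssim|q|_{1/2}^2+L\|q\|_\infty^2\lesssim L^2\|q\|_{1/2}^2$.

For $d=3$, let $g$ be the approximation of $q$ of degree $\lfloor k/2\rfloor$, and take $q_0=g\zeta$. Sobolev's embedding gives $\|g\|_{L^4(F)}\lesssim\|q\|_{1/2}$. The bounds on $\zeta$ imply $\|(1-\zeta)^2\|_0\lesssim k^{-1}$ and $\|\zeta^2/\delta\|_0\lesssim k$. By Hölder's inequality,

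$$\|q-q_0\|_0^2\lesssim\|q-g\|_0^2+k^{-1}\|g\|_{L^4(F)}^2\lesssim k^{-1}\|q\|_{1/2}^2,\qquad\int_F\frac{q_0^2}{\delta}\lesssim k\|q\|_{1/2}^2 .$$

Now (A.3) gives $Z(q)\lesssim k\|q\|_{1/2}^2$. ∎
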